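\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rc}{\rho_{\mathsf c}}
\newcommand{\Op}{O_{\mathsf p}}

\begin{document}

\title[Spectral radii up to criticality and in the frozen phase]{Spectral radii of sparse non-Hermitian random matrices up to criticality and in the frozen phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be the adjacency matrix of an Erd\H{o}s--R\'enyi digraph with edge probability $d/n$ and i.i.d.\ nonzero complex weights. For $0<d\le1$ we find the limit law of the spectral radius $\rho(Z)$, with no moment assumption. We then treat an explicit range of degrees $d>1$, the frozen phase, for weights of nonconstant modulus that are integrable or, on a larger range, symmetric and square integrable. There we show that, with probability converging to an explicit constant in $(0,1)$,
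$\rho(Z)=r\big(1-(c+o(1))/\log^2n\big)$
for explicit $r,c>0$, and we find the limiting distribution of $\rho(Z)$ above $r$. The lower bound rests on Schottky's theorem on omitted values.
\end{abstract}

\maketitle

\section{Introduction}

For a dense matrix with centered i.i.d.\ entries, the variance alone determines the first order behavior of the spectral radius \cite{bcg}. Less is known when the mean number $d$ of nonzero entries in a row stays bounded. For unweighted Erd\H{o}s--R\'enyi digraphs, Coste \cite{cos} described the largest eigenvalues through the characteristic polynomial. Coste and Zhu \cite{cz}, building on \cite{sss}, proved that the modulus of the second eigenvalue tends to $\sqrt d$ when $d>1$, and left the weighted case open. Bordenave and Zhu \cite{bz} obtained a sharp lower bound for the random walk on the directed configuration model. For bounded weights there are upper bounds in \cite{bbk}. For general weights with a second moment and $d<1$, Han \cite{han} showed that the spectral radius vanishes with probability tending to a positive constant, and is otherwise of order one in probability.

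Much finer results are available for a related optimization problem. Mathieu and Wilson \cite{mw} found a dichotomy for the minimum mean weight of a cycle in the complete graph with exponential weights: it is either attained by a short cycle, or close to a deterministic threshold. In the second case, Ding, Sun and Wilson \cite{dsw} proved that the relative distance to the threshold is $\pi^2/(2\log^2n)+O(\log^{-3}n)$. Corrections of this form were predicted for traveling fronts by Brunet and Derrida \cite{bd} and established for branching random walks with selection in \cite{bg}.

We strengthen the theorem of \cite{han} in two steps. We first replace the order of magnitude by a limit law, which also holds at $d=1$. We then pass to an explicit range of $d>1$. There the atom at zero moves to a positive value $r$, and we show that it is approached from below with a Brunet--Derrida correction.

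Fix $d>0$ and a complex random variable $\xi$ with $\PP(\xi=0)=0$. Let $X,Y$ be independent $n\times n$ matrices with i.i.d.\ entries, where $X_{ij}\sim\mathrm{Bernoulli}(d/n)$ and $Y_{ij}\sim\xi$, and let $Z=X\odot Y$ be their entrywise product. A \emph{cycle} is a directed cycle in the digraph of $X$; loops and cycles of length two are included. We write $|C|$ for the length of a cycle $C$, and $w(C)$ for the product of the entries of $Z$ along it.

\begin{definition}
The \emph{mean} of $C$ is $|w(C)|^{1/|C|}$. Let $\rc(Z)$ be the largest mean of a cycle, or $0$ if there is none. For independent copies $\xi_j$ of $\xi$ and $x\ge0$, put
\[
M_k=|\xi_1\cdots\xi_k|^{1/k},\qquad F_d(x)=\exp\Big(-\sum_{k\ge1}\frac{d^k}{k}\PP(M_k>x)\Big).
\]
\end{definition}

\begin{theorem}\label{thm:crit}
Let $0<d\le1$. Let $T$ be independent of $(\xi_j)$ with $\PP(T\ge k)=d^k$ for $k\ge0$, so that $T=\infty$ if $d=1$. Then $\PP(\rho(Z)=0)\to1-d$, and
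\[
\rho(Z)\longrightarrow\sup\{M_k: k\in\mathbb N,\ 1\le k\le T\}
\]
in distribution on $[0,\infty]$, where $\sup\emptyset=0$. The limit has distribution function $F_d$.
\end{theorem}

At $d=1$ the limit is positive, and it is finite if $\EE\log^+|\xi|<\infty$. The constant $(1-d)e^{d+d^2/2}$ stated in \cite{han} is the one obtained when cycles of length one and two are excluded. For the i.i.d.\ matrix the constant is $1-d$, as in \cite{cos}.

\subsection{Frozen phase, $1<d<d_q$}

We assume one of the following conditions.
\begin{itemize}
\item[$(\mathrm H_1)$] $\EE|\xi|<\infty$.
\item[$(\mathrm H_2)$] $\EE|\xi|^2<\infty$ and $\EE\big[\xi\,\big|\,|\xi|\big]=0$. The latter holds if $\xi$ is symmetric.
\end{itemize}
Under $(\mathrm H_q)$, where $q\in\{1,2\}$, define
\[
d_q=\exp\EE[V\log V]\in[1,\infty],\quad V=\frac{|\xi|^q}{\EE|\xi|^q},\qquad \psi(a)=\log\big(d\,\EE|\xi|^a\big).
\]
If $|\xi|$ is not constant, then $d_q>1$, and $a\psi'(a)-\psi(a)$ increases strictly on $(0,q)$ from $-\log d$ to $\log(d_q/d)$. For $1<d<d_q$ it therefore has a unique zero $s\in(0,q)$. We set
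\[
r=e^{\psi(s)/s}=\min_{0<a\le q}\big(d\,\EE|\xi|^a\big)^{1/a},\qquad \sigma^2=\psi''(s)>0 .
\]
The same variational formula governs directed polymers with complex weights on trees \cite{cd,des}, where the case of an interior minimizer is called frozen. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume $(\mathrm H_q)$ and $1<d<d_q$ for some $q\in\{1,2\}$.
\begin{enumerate}
\item The probability that $\rc(Z)<r$ converges to
\[
\theta_d=\exp\Big(-\sum_{k\ge1}\frac{d^k}{k}\PP(M_k\ge r)\Big)\in(0,1).
\]
\item Conditioned on $\rc(Z)<r$,
\[
(\log n)^2\Big(1-\frac{\rho(Z)}{r}\Big)\longrightarrow\frac{\pi^2s\sigma^2}{2}\quad\text{in probability.}
\]
\item $\PP(\rho(Z)\le x)\to F_d(x)$ at every continuity point $x>r$ of $F_d$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, suppose that $\PP(M_k=r)=0$ for all $k$, as is the case when $|\xi|$ has no atoms. Then $\rho(Z)$ converges in distribution. The limit has distribution function $F_d\mathbf 1_{[r,\infty)}$ and an atom of mass $\theta_d$ at $r$.
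\end{corollary}

For real Gaussian weights, $d_2\approx2.07$. For $\xi=\pm e^{bG}$, with $b>0$, a standard Gaussian $G$ and an independent fair sign, one finds $d_2=e^{2b^2}$ and $s\sigma^2=\log r=b\sqrt{2\log d}$.

\begin{remark}
Under $(\mathrm H_2)$ and for $1<d<d_2$, the value $r$ is strictly smaller than the spectral boundary $(d\,\EE|\xi|^2)^{1/2}$ given by the cavity method in \cite[Section 4.3]{mnr}. We make no claim for $d\ge d_q$. In particular, centered weights that fail $(\mathrm H_2)$ are covered only for $d<d_1$.
\end{remark}

\begin{remark}
We study $\det(I-zZ)$, following \cite{bcg,cos}. The idea of counting cycles whose partial sums stay in a strip of logarithmic width comes from \cite{mw,dsw}. The additional difficulty here is that many overlapping cycles enter the determinant, and their contributions can accumulate or cancel. We rule out cancellation by a dimension-free estimate, Lemma \ref{lem:three}, which needs no bound on a least singular value.
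\end{remark}

\subsection{Notations}

We write $\ell=\log n$ and $|Z|=(|Z_{ij}|)$. An event holds \emph{with high probability} if its probability tends to one, and $R_n=\Op(a_n)$ means that $R_n/a_n$ is tight. Constants $c>0$ and those implicit in $\lesssim$ may depend on $d$, on the law of $\xi$ and on parameters fixed before $n\to\infty$, but not on $n$ or $k$. Inequalities are asserted for large $n$.

\subsection{Organization of paper}

Section 2 collects known results. Theorem \ref{thm:crit} is proved in Section 3, and Theorem \ref{thm:main} and Corollary \ref{cor} in Section 4.

\section{Backgrounds}

\subsection{Cycles of the digraph}

For fixed $K$, the numbers of cycles of lengths $k=1,\dots,K$ converge jointly to independent Poisson variables of means $d^k/k$, and with high probability these cycles are vertex-disjoint. This is standard; see for instance the proof of \cite[Theorem 2.2]{cos}. Since disjoint cycles have independent weights,
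\begin{equation}\label{eq:poisson}
\PP(\text{no cycle of length at most $K$ has mean}>x)\to\exp\Big(-\sum_{k\le K}\frac{d^k}k\PP(M_k>x)\Big).
\end{equation}
The expected number of $k$-cycles with mean above $x$ is at most $d^k\PP(M_k>x)/k$, which controls the longer cycles if the series converges. If it diverges, the right side of \eqref{eq:poisson} tends to $0$ as $K\to\infty$. The same argument applies with $\ge$ in place of $>$. Hence, for every $d>0$,
\begin{equation}\label{eq:rc}
\PP(\rc(Z)\le x)\to F_d(x)\quad(x\ge0),\qquad
\PP(\rc(Z)<x)\to e^{-\sum_k d^k\PP(M_k\ge x)/k}\quad(x>0).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.6]{cos}}]\label{thm:coste}
If $d\le1$ and $\varepsilon>0$, then $\rho(X)\le1+\varepsilon$ with high probability.
\end{theorem}

A \emph{packing} $\Gamma$ is a possibly empty set of vertex-disjoint cycles. Let $\#\Gamma$ be the number of its cycles, $|\Gamma|$ their total length and $w(\Gamma)$ the product of their weights. The Leibniz formula reads
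\begin{equation}\label{eq:det}
D(z):=\det(I-zZ)=\sum_\Gamma(-1)^{\#\Gamma}z^{|\Gamma|}w(\Gamma).
\end{equation}
We write $D_{\mathcal F}$ for the same sum restricted to a family $\mathcal F$ of packings. Note that $\rho(Z)>x$ exactly when $D$ has a zero in $|z|<1/x$.

\subsection{Random walks}

Let $(S_k)$ be a real random walk with i.i.d.\ steps and $S_0=0$. With $\tau=\inf\{k:S_k>0\}$, the Sparre Andersen identity \cite[Section XII.7]{fel} states that
\begin{equation}\label{eq:sa}
1-\EE[d^\tau;\tau<\infty]=\exp\Big(-\sum_{k\ge1}\frac{d^k}k\PP(S_k>0)\Big),\qquad0<d\le1.
\end{equation}
If the steps are not constant, the Kolmogorov--Rogozin inequality \cite[Chapter III]{pet} gives
\begin{equation}\label{eq:kr}
\sup_x\PP(x\le S_k\le x+1)\lesssim k^{-1/2},
\end{equation}
with a constant depending only on the step distribution.

\begin{theorem}[Mogul'skii \cite{mog}; see also \cite{ghs}]\label{thm:mog}
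Suppose the steps have mean zero and variance $\sigma^2\in(0,\infty)$. Let $a_t\to\infty$ with $a_t^2/t\to0$, and let $g_1<g_2$ be continuous on $[0,1]$ with $g_1(0)<0<g_2(0)$. Then
\[
\frac{a_t^2}{t}\log\PP\Big(g_1(j/t)\le\frac{S_j}{a_t}\le g_2(j/t)\text{ for all }j\le t\Big)\to-\frac{\pi^2\sigma^2}2\int_0^1\frac{dx}{(g_2(x)-g_1(x))^2}.
\]
\end{theorem}

\subsection{Schottky's theorem}

\begin{theorem}[Schottky, in the form of Ahlfors \cite{ahl}]\label{thm:sch}
There is an absolute constant $c_0$ such that every analytic function $g$ on the unit disc that omits the values $0$ and $1$ satisfies
\[
\log|g(z)|\le\frac{1+|z|}{1-|z|}\big(c_0+\log^+|g(0)|\big).
\]
\end{theorem}

We also use Carath\'eodory's inequality: if $h=\sum_{k\ge1}h_kz^k$ is analytic on $|z|\le u$, then $|h_k|u^k\le2\max_{|z|=u}\operatorname{Re}h$.

\section{Proof of Theorem \ref{thm:crit}}

Fix $K$ and condition on the presence of a given cycle $C$ of length $k\le K$. If $C$ is not a strongly connected component, then some path starts and ends on $C$, uses no edge of $C$, and has its interior vertices outside $C$. Summing over the number $j$ of interior vertices and using $d\le1$, the probability of this is at most
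\[
k^2\sum_{j=0}^{n}\frac{n(n-1)\cdots(n-j+1)}{n^{j+1}}\le\frac{k^2}n\sum_{j\ge0}e^{-j(j-1)/(2n)}\lesssim n^{-1/2}.
\]
The expected number of cycles of length at most $K$ is bounded, so with high probability all of them are strongly connected components. Each then gives a diagonal block in a block triangular form of $Z$, whose eigenvalues are the $|C|$-th roots of $w(C)$. Using \eqref{eq:poisson} and letting $K\to\infty$, we obtain
\[
\limsup_n\PP(\rho(Z)\le x)\le F_d(x),\qquad x\ge0.
\]

For the other direction we use a classical comparison (cf.\ \cite{fri}). Every closed walk decomposes into cycles, so $|\operatorname{tr}Z^k|\le\rc(Z)^k\operatorname{tr}X^k$. Since $\rho(Z)=\limsup_k|\operatorname{tr}Z^k|^{1/k}$, this gives $\rho(Z)\le\rc(Z)\rho(X)$. Theorem \ref{thm:coste} and \eqref{eq:rc} now yield
\[
\liminf_n\PP(\rho(Z)\le x)\ge F_d(x')\quad(0\le x'<x),\qquad\liminf_n\PP(\rho(Z)=0)\ge F_d(0)=1-d.
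\]
Thus $\PP(\rho(Z)\le x)\to F_d(x)$ at $x=0$ and at every continuity point. Finally, apply \eqref{eq:sa} to the walk with steps $\log(|\xi_j|/x)$, where $x>0$. Its left side is the probability that $M_k\le x$ for all $k\le T$, and its right side is $F_d(x)$. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

Dividing $\xi$ by $r$, we assume that $r=1$, that is, $\psi(s)=\psi'(s)=0$. In particular $\EE|Z_{ij}|^s=1/n$. Put
\[
\delta=\frac{\pi^2s\sigma^2}{2\ell^2},\qquad L=\frac{\ell+\log\ell}{s}.
\]

\subsection{Preliminary estimates}

Under a probability $\QQ$, let $S_k=\zeta_1+\dots+\zeta_k$ have i.i.d.\ steps with law given by $\EE_\QQ f(\zeta_1)=d\,\EE[|\xi|^sf(\log|\xi|)]$. The steps have mean zero and variance $\sigma^2$. Since $0<s<q$, they have exponential moments in a neighborhood of zero. For $f\ge0$,
\begin{equation}\label{eq:tilt}
d^k\,\EE f(\log|\xi_1|,\dots,\log|\xi_k|)=\EE_\QQ\big[e^{-sS_k}f(\zeta_1,\dots,\zeta_k)\big].
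\end{equation}
There are at most $n^k/k$ possible cycles of length $k$. So if $f$ is invariant under cyclic shifts, the expected sum over $k$-cycles of $f$, evaluated at the log-moduli of their entries, is at most $1/k$ times \eqref{eq:tilt}.

By \eqref{eq:tilt} and \eqref{eq:kr}, we have $d^k\PP(M_k\ge1)=\EE_\QQ[e^{-sS_k};S_k\ge0]\lesssim k^{-1/2}$. This quantity is positive for $k=1$. Together with \eqref{eq:rc}, this proves part (1) of Theorem \ref{thm:main}.

Let $H(C)$ be the maximum of $\log|w(I)|$ over the arcs $I$ of a cycle $C$, including the empty arc and $C$ itself. Here $w(I)$ is the product of the entries along $I$. For the walk, let $H_k$ be the largest sum of $\zeta_1,\dots,\zeta_k$ over a cyclic interval, and let $U_k=\max_{0\le i\le j\le k}(S_j-S_i)\le H_k$.

An arc with $\log|w(I)|>L$ has a shortest initial segment with the same property. Let $\tau$ be the first time at which $S$ exceeds $L$. By \eqref{eq:tilt},
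\begin{equation}\label{eq:barrier}
\PP(H(C)>L\text{ for some }C)\le n\sum_{j\ge1}\EE_\QQ[e^{-sS_j};\tau=j]\le ne^{-sL}=\frac1\ell .
\end{equation}
The next lemma measures the cost of respecting this barrier.

\begin{lemma}\label{lem:walk}
For each $\varepsilon\in(0,1)$ there is $A>0$ such that, for all $k\ge0$,
\[
\EE_\QQ\big[e^{AS_k/L};U_k\le L\big]\lesssim e^{-(1-\varepsilon)s\delta k}.
\]
\end{lemma}

\begin{proof}
Choose $A$ so that $\omega=\pi A/(A+2)$ satisfies $\omega^2>(1-\varepsilon/3)\pi^2$. The function $\varphi(x)=\sin(\omega(x+1/A))$ satisfies $\varphi\ge\varphi(0)>0$ on $[0,1]$, and $\varphi'(0)\le A\varphi(0)$. Let $B$ be a standard Brownian motion with running minimum $\underline B$. By It\^o's formula, the finite variation part of
\[
e^{A\underline B_t+\omega^2t/2}\varphi(B_t-\underline B_t)
\]
has differential $e^{A\underline B_t+\omega^2t/2}(A\varphi(0)-\varphi'(0))\,d\underline B_t\le0$. Stopped when $B-\underline B$ first exceeds $1$, this process is a positive supermartingale. Hence
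\[
\EE\Big[e^{AB_t};\max_{[0,t]}(B-\underline B)\le1\Big]\le e^{A-\omega^2t/2}<e^{-(1-\varepsilon/2)\pi^2t/2}
\]
for a sufficiently large $t$, which we fix.

The functional on the left is bounded and upper semicontinuous. Let $b=\lfloor tL^2/\sigma^2\rfloor$, so that $s\delta b\to\pi^2t/2$. By Donsker's theorem, the expectation in the lemma is at most $e^{-(1-\varepsilon)s\delta b}$ when $k=b$. That expectation is submultiplicative in $k$ and never exceeds $e^A$, so the claim follows by cutting $k$ into blocks of length $b$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $\mathcal F$ be a family of packings determined by $|Z|$, and let $u,\tau>0$. Then
\[
\EE\Big[\sup_{|z|\le ue^{-\tau}}|D_{\mathcal F}(z)|^q\,\Big|\,|Z|\Big]\le(1+1/\tau)^{q-1}\sum_{\Gamma\in\mathcal F}\big(u^{|\Gamma|}|w(\Gamma)|\big)^q .
\]
\end{lemma}

\begin{proof}
For $q=1$ this is the triangle inequality. Let $q=2$. If $f=\sum f_kz^k$ is analytic on $|z|\le u$, then Cauchy--Schwarz and Parseval give
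\begin{equation}\label{eq:cs}
\sup_{|z|\le ue^{-\tau}}|f|^2\le(1+1/\tau)\sum_k|f_k|^2u^{2k}=(1+1/\tau)\int_0^{1}|f(ue^{2\pi ix})|^2dx.
\end{equation}
Given $|Z|$, the entries are independent and centered. Distinct packings have distinct edge sets, so their weights are conditionally orthogonal. It remains to take $f=D_{\mathcal F}$.
\end{proof}

Write $C\sim C_0$ if the cycles $C$ and $C_0$ are distinct and share a vertex. Write $\Gamma\sim C_0$ if $\Gamma$ contains such a cycle $C$. For a packing or a single cycle, put $v(\Gamma)=(e^{-\delta|\Gamma|}|w(\Gamma)|)^s$.

\begin{lemma}\label{lem:detour}
Condition on the presence and the entries of a cycle $C_0$ of length $k$, and on the vanishing of any fixed set of other entries. If $\kappa:=k^2e^{sH(C_0)}/(ns\delta)\le1/2$, then
\[
\EE\sum_{C\sim C_0}v(C)\le2\kappa,\qquad\EE\sum_{\Gamma\sim C_0}v(\Gamma)\lesssim\kappa/\delta .
\]
\end{lemma}

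\begin{proof}
A cycle $C\sim C_0$ alternates between $j\ge1$ arcs of $C_0$, which may be single vertices, and $j$ detours. A detour uses no edge of $C_0$ and has its interior vertices outside $C_0$. Each arc can be chosen in at most $k^2$ ways and contributes a factor of at most $e^{sH(C_0)}$. A detour with prescribed endpoints contributes, after summing over its length $i$ and its interior vertices, at most
\[
\sum_{i\ge1}n^{i-1}n^{-i}e^{-s\delta i}\le\frac1{ns\delta}.
\]
The first expectation is thus at most $\sum_{j\ge1}\kappa^j\le2\kappa$.

A packing $\Gamma\sim C_0$ does not contain $C_0$, and its cycles use disjoint sets of entries. So the second expectation is at most
\[
2\kappa\exp\Big(\EE\sum_{C\ne C_0}v(C)\Big)\le2\kappa\exp\Big(2\kappa+\sum_{i\ge1}\frac{e^{-s\delta i}}i\Big)\lesssim\frac\kappa\delta.\qedhere
\]
\end{proof}

\subsection{Upper bound}

Fix $\varepsilon\in(0,1/3)$, take $A$ from Lemma \ref{lem:walk}, and put
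\[
u=e^{(1-2\varepsilon)\delta},\qquad\lambda=e^{(1-3\varepsilon)\delta},\qquad a(C)=u^{|C|}|w(C)|,\qquad s'=s+A/L<q.
\]
We will approximate $D$ on $|z|\le\lambda$ by a product over disjoint cycles. By \eqref{eq:tilt} and Lemma \ref{lem:walk},
\begin{equation}\label{eq:long}
\EE\sum_{|C|=k,\ H(C)\le L}a(C)^{s'}\le\frac{u^{s'k}}k\EE_\QQ\big[e^{AS_k/L};U_k\le L\big]\lesssim\frac1ke^{-\varepsilon s\delta k/2}.
\end{equation}

\begin{lemma}\label{lem:tight}
For every $x>0$, $\lim_{K\to\infty}\limsup_n\PP\big(\sum_{|C|>K}a(C)^q>x\big)=0$. Moreover, $\sum_Ca(C)^q=\Op(1)$.
\end{lemma}

\begin{proof}
The function $g(y)=e^{-sy}\min(1,e^{qy})$ decays exponentially in both directions. By \eqref{eq:tilt} and \eqref{eq:kr},
\[
\EE\sum_{|C|=k}\min(1,a(C)^q)\le\frac{u^{sk}}k\EE_\QQ\,g(S_k+k\log u)\lesssim u^{sk}k^{-3/2}.
\]
Given $J\ge1$, use this for $k\le J/\delta$. For larger $k$, use \eqref{eq:long} and $\min(1,a^q)\le a^{s'}$. With a constant independent of $J$ and $K$,
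\[
\EE\sum_{|C|>K,\ H(C)\le L}\min(1,a(C)^q)\lesssim e^{sJ}K^{-1/2}+J^{-1}.
\]
The first claim follows from \eqref{eq:barrier} and Markov's inequality, on letting $K\to\infty$ and then $J\to\infty$. The second follows because the number and the weights of the cycles of length at most $K$ are tight.
\end{proof}

Since $(q-1)/q<1/s$, we may fix $\eta,\gamma\in(0,1/2)$ such that
\begin{equation}\label{eq:eta}
2(q-1)/q+(9\eta-2)/s<-3\gamma .
\end{equation}
Put $W=\ell^\eta$, $N=\ell^2(\log\ell)^2$ and $L_0=(\ell-7W)/s$, and note that $\delta N=o(W)$. Call a cycle \emph{regular} if
\[
|C|\le N,\qquad|w(C)|\ge e^{-W},\qquad H(C)\le L_0 .
\]

\begin{lemma}\label{lem:regular}
With high probability, the regular cycles are pairwise vertex-disjoint and
\[
\sum_{C\text{ not regular}}a(C)^q\le2\ell^{(9\eta-2)q/s}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tilt}, the expected number of regular cycles is at most $Ne^{sW}$. A regular cycle has $v(C)\ge e^{-2sW}$, and it has $\kappa\le N^2e^{-7W}/(s\delta)$ in Lemma \ref{lem:detour}. The expected number of intersecting pairs of regular cycles is therefore at most $2N^3e^{(3s-7)W}/(s\delta)=o(1)$.

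By \eqref{eq:barrier}, \eqref{eq:long} and Markov's inequality, with high probability
\[
\max_CH(C)\le L,\qquad\sum_Ca(C)^{s'}\le\ell,\qquad\sum_{|C|>N}a(C)^{s'}\le e^{-c(\log\ell)^2}.
\]
On this event, cycles longer than $N$ contribute at most $e^{-c(\log\ell)^2}$ to the sum in the lemma. Cycles with $|C|\le N$ and $|w(C)|<e^{-W}$ have $a(C)\le e^{-W/2}$, so they contribute at most $\ell e^{-(q-s')W/2}$. Both bounds are smaller than any fixed power of $\ell$. Also, no cycle has $|w(C)|>e^W$. It remains to treat the class $\mathcal S$ of cycles with
\[
|C|\le N,\qquad\big|\log|w(C)|\big|\le W,\qquad L_0<H(C)\le L .
\]
Let $E_k=\{|S_k|\le W,\ L_0<H_k\le L\}$. We claim that
\begin{equation}\label{eq:steep}
\QQ(E_k)\lesssim\ell^{7\eta-2}e^{-(1-\varepsilon)s\delta k}+e^{-cW},\qquad k\le N.
\end{equation}

Cut $\{1,\dots,k\}$ into at most $\ell^{2\eta}$ consecutive blocks of length $b=\lfloor\ell^{2-\eta}\rfloor$ and one shorter remainder. By Chernoff's bound, outside an event of probability at most $2N^2e^{-cL^2/b}$, every cyclic interval of length at most $3b$ has a sum of modulus at most $L/2$. The exceptional event accounts for the last term of \eqref{eq:steep}.

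Suppose that $E_k$ occurs and the exceptional event does not. A cyclic interval attaining $H_k$ has sum greater than $L/2$, and its complement has sum less than $W-L_0<-L/2$. Both are longer than $3b$, so the interval contains a block $I_1$ and its complement contains a block $I_2$. Let $T_1,T_2$ be the sums over these blocks. Then
\[
H_k=H'+T_1,\qquad S_k=S'+T_1+T_2,\qquad S'\ge-2L.
\]
Here $S'$ is the sum of the steps outside $I_1\cup I_2$, and $H'$ is the largest sum over $I\setminus I_1$ among the cyclic intervals $I$ that contain $I_1$ and avoid $I_2$.

Now fix one of the at most $\ell^{4\eta}$ pairs $(I_1,I_2)$. The variables $H'$ and $S'$ depend only on the steps outside $I_1\cup I_2$. These steps form three intervals, possibly empty, on each of which the walk must rise by at most $L$. By Markov's inequality for $e^{AS'/L}$ and Lemma \ref{lem:walk}, the probability that this happens and $S'\ge-2L$ is
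\[
\lesssim e^{2A}e^{-(1-\varepsilon)s\delta(k-2b)}\lesssim e^{-(1-\varepsilon)s\delta k}.
\]
Given these steps, $T_1$ must lie in a prescribed interval of length $L-L_0\lesssim W$. Given also $T_1$, the sum $T_2$ must lie in an interval of length $2W$. By \eqref{eq:kr}, this has probability $\lesssim W^2/b\lesssim\ell^{3\eta-2}$. Summing over the pairs proves \eqref{eq:steep}.

It follows that
\[
\EE\sum_{C\in\mathcal S}a(C)^s\le\sum_{k\le N}\frac{u^{sk}}k\QQ(E_k)\le\ell^{8\eta-2}.
\]
So with high probability $\sum_{\mathcal S}a(C)^q\le(\sum_{\mathcal S}a(C)^s)^{q/s}\le\ell^{(9\eta-2)q/s}$.
\end{proof}

\begin{proposition}\label{prop:upper}
The following statements hold with high probability.
\begin{enumerate}
\item If $\rc(Z)<1$, then $|D(z)|\ge1/\ell$ for all $|z|\le\lambda$.
\item For a fixed continuity point $x>1$ of $F_d$, we have $\rho(Z)>x$ if and only if $\rc(Z)>x$.
\end{enumerate}
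\end{proposition}

\begin{proof}
Let $\Pi(z)=\prod_{C\text{ regular}}(1-z^{|C|}w(C))$. We work on the event of Lemma \ref{lem:regular}, which is determined by $|Z|$. There $D-\Pi=D_{\mathcal F}$, where $\mathcal F$ consists of the packings that contain a cycle which is not regular. Moreover,
\[
\sum_{\Gamma\in\mathcal F}\big(u^{|\Gamma|}|w(\Gamma)|\big)^q\le\Big(\sum_{C\text{ not regular}}a(C)^q\Big)\exp\Big(\sum_Ca(C)^q\Big)=\Op\big(\ell^{(9\eta-2)q/s}\big).
\]
Lemma \ref{lem:sup} with $\tau=\varepsilon\delta$, together with \eqref{eq:eta}, shows that with high probability
\begin{equation}\label{eq:approx}
\sup_{|z|\le\lambda}|D-\Pi|\le\ell^{-3\gamma}.
\end{equation}

Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ collects the factors with $a(C)>1/2$. We first show that with high probability
\begin{equation}\label{eq:pi2}
\inf_{|z|\le\lambda}|\Pi_2|\ge\ell^{-\gamma}.
\end{equation}
If $q=1$, this follows from $|\Pi_2|\ge\exp(-2\sum_Ca(C))$ and Lemma \ref{lem:tight}. If $q=2$, fix an integer $j>1/\gamma$. For $|y|\le1/2$ we have $|1-y|^{-2j}\le1+2j\operatorname{Re}y+c_j|y|^2$. Given $|Z|$, the weights of disjoint cycles are independent and centered. Hence, for $|z|=u$,
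\[
\EE\big[|\Pi_2(z)|^{-2j}\,\big|\,|Z|\big]\le\exp\Big(c_j\sum_Ca(C)^2\Big).
\]
Applying \eqref{eq:cs} to $\Pi_2^{-j}$ gives $\sup_{|z|\le\lambda}|\Pi_2|^{-2j}=\Op(\ell^2)$, which implies \eqref{eq:pi2}.

We turn to $\Pi_1$. By Lemma \ref{lem:tight}, outside an event of arbitrarily small probability, all cycles with $a(C)>1/2$ have length at most a constant $K$. The number of cycles of length at most $K$ is tight, and with high probability they are all regular. For any fixed $x\ge1$, the probability that one of them has mean in $[x-\beta,x+\beta]\setminus\{x\}$ is at most
\[
\sum_{k\le K}d^k\,\PP(0<|M_k-x|\le\beta),
\]
which tends to zero with $\beta$, uniformly in $n$.

Take $x=1$. On $\{\rc(Z)<1\}$, outside an event of arbitrarily small probability, $\Pi_1$ thus has boundedly many factors, coming from cycles with mean at most $1-\beta$. Since $\lambda\to1$, we get $|\Pi_1|\ge\ell^{-\gamma}$ on $|z|\le\lambda$. By \eqref{eq:approx} and \eqref{eq:pi2}, $|D|\ge\ell^{-2\gamma}-\ell^{-3\gamma}\ge1/\ell$ there, proving (1).

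If $x>1$ is a continuity point of $F_d$, then $\PP(M_k=x)=0$ for all $k$. The same reasoning gives $|\Pi|\ge\ell^{-2\gamma}$ on $|z|=1/x$ with high probability. By Rouch\'e's theorem, $D$ has a zero in $|z|<1/x$ if and only if some regular cycle has mean greater than $x$. Every cycle with mean greater than $x$ has $a(C)>1$, and we have seen that with high probability all such cycles are regular. This proves (2).
\end{proof}

\subsection{Lower bound}

The inequality $|\operatorname{tr}Z^k|\le n\rho(Z)^k$, which is the starting point of \cite{bz}, loses a factor $n^{1/k}$. This loss is negligible at our precision only for $k\gg\ell^3$. We remove the factor $n$ by comparing three matrices that differ along a short path.

\begin{lemma}\label{lem:three}
Let $D_y=f_0+yf_1$, where $f_0,f_1$ are analytic in $|z|<R$, $f_0(0)=1$ and $f_1(0)=0$. Suppose that $D_y$ has no zero in $|z|<R$ for three distinct values $y_1,y_2,y_3$. Write $h=\log(D_{y_2}/D_{y_1})=\sum_{k\ge1}h_kz^k$ and $\chi=(y_1-y_3)/(y_2-y_3)$. Then
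\[
|h_k|\le2e(2k+1)\big(c_0+\big|\log|\chi|\big|\big)R^{-k}.
\]
\end{lemma}

When the $D_{y_i}$ are of the form \eqref{eq:det}, the number $kh_k$ is a difference of traces of $k$-th powers.

\begin{proof}
The identity $(y_1-y_3)D_{y_2}-(y_2-y_3)D_{y_1}=(y_1-y_2)D_{y_3}$ shows that $\chi e^h$ omits both $0$ and $1$. On the circle $|z|=Rk/(k+1)$, Theorem \ref{thm:sch} gives $\operatorname{Re}h\le(2k+1)(c_0+|\log|\chi||)$. Now apply Carath\'eodory's inequality and $(1+1/k)^k\le e$.
\end{proof}

\begin{proposition}\label{prop:lower}
Fix $\varepsilon\in(0,1)$ and let $R=e^{(1+\varepsilon)\delta}$. Let $\mathcal A$ be the event that $D$ has no zero in $|z|<R$ and $|D|\ge1/\ell$ on $|z|\le1$. Then $\PP(\mathcal A)\to0$.
\end{proposition}

\begin{proof}
Fix $b_0$ such that $\log|\xi|$, conditioned to lie in $[-b_0,b_0]$, is not constant. Fix an integer $m\ge2$ and put
\[
\beta=\varepsilon/12,\qquad\alpha=\beta/100,\qquad t=\lfloor\alpha\ell/\delta\rfloor,\qquad k=t+m.
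\]
Then $k\lesssim\ell^3$ and $e^{\delta k}=n^{\alpha+o(1)}$. Consider a tuple $\mathbf i=(i_0,\dots,i_{k-1})$ of distinct vertices, and set $i_k=i_0$. Call it \emph{good} if the following conditions hold.
\begin{itemize}
\item[(a)] The edges $i_{j-1}\to i_j$, $1\le j\le k$, are present, and $i_{t+1},\dots,i_{k-1}$ are incident to no other edge.
\item[(b)] The sums $\Sigma_j=\log|Z_{i_0i_1}\cdots Z_{i_{j-1}i_j}|$ satisfy
\[
\max_{j\le t}|\Sigma_j|\le\frac{(1-\beta)\ell}{2s},\qquad-(1+3\varepsilon/4)\alpha\ell\le\Sigma_t\le-(1+\varepsilon/2)\alpha\ell .
\]
\item[(c)] Each of the last $m$ entries along the cycle has modulus in $[e^{-b_0},e^{b_0}]$.
\end{itemize}
These conditions depend only on $|Z|$. Let $\mathcal N$ be the number of good tuples.

\smallskip\noindent\emph{Step 1: the first moment.}
Apply Theorem \ref{thm:mog} under $\QQ$ with scale $\ell$. Take a corridor of width $(1-\beta)/s$ that narrows linearly to the terminal interval in (b) during a sufficiently small final fraction of the time. Since $(1-\beta)^{-2}\le1+\varepsilon/4$, the walk $S$ satisfies (b) with probability at least
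\[
e^{-(1+\varepsilon/3)s\delta t}\ge n^{-(1+\varepsilon/3)s\alpha}.
\]
On this event $e^{-sS_t}\ge n^{(1+\varepsilon/2)s\alpha}$. There are $(1-o(1))n^k$ tuples. Condition (c) and the absence of the at most $2mn$ edges excluded in (a) cost only a constant factor. Hence \eqref{eq:tilt} gives $\EE\mathcal N\gtrsim n^{s\alpha\varepsilon/6}$.

\smallskip\noindent\emph{Step 2: planting a good cycle.}
Fix a tuple $\mathbf i$, let $C_0$ be its cycle, and let $\PP^*$ be the law conditioned on $\mathbf i$ being good. Conditions (b) and (c) give $H(C_0)\le(1-\beta)\ell/s+mb_0$. For arcs passing through $i_0$, this uses $\Sigma_t\le0$. So Lemma \ref{lem:detour} applies under $\PP^*$ with $\kappa\le n^{-\beta+o(1)}$.

We estimate $\EE^*\mathcal N$. For a tuple disjoint from $\mathbf i$, the two goodness events share only the requirement that at most $2m^2$ edges are absent. Such tuples contribute at most $(1+o(1))\EE\mathcal N$. At most $k$ tuples describe any given cycle, and in particular $C_0$. The cycle $C$ of a good tuple has $v(C)\ge n^{-3s\alpha}\ge n^{-6\alpha}$, so tuples with $C\sim C_0$ contribute at most $kn^{6\alpha-\beta+o(1)}=o(1)$.

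Thus $\EE\mathcal N^2=\EE\mathcal N\,\EE^*\mathcal N\le(1+o(1))(\EE\mathcal N)^2$, and $\mathcal N/\EE\mathcal N\to1$ in $L^2$. As $\mathcal A$ is invariant under relabeling of the vertices,
\begin{equation}\label{eq:plant}
\PP(\mathcal A)=\frac{\EE[\mathcal N\mathbf 1_{\mathcal A}]}{\EE\mathcal N}+o(1)=\PP^*(\mathcal A)+o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: factoring out the planted cycle.}
Let $w$ be the product of the first $t$ entries of $C_0$, and $y$ the product of the last $m$. Let $D^\circ$ be the sum \eqref{eq:det} over packings that avoid the vertices of $C_0$, and $\mathcal E$ the sum over packings $\Gamma\sim C_0$. Then
\begin{equation}\label{eq:factor}
D=(1-z^kwy)D^\circ+\mathcal E .
\end{equation}
By Lemma \ref{lem:detour}, with high $\PP^*$-probability $\sum_{\Gamma\sim C_0}v(\Gamma)\le n^{-3\beta/4}$. Since $s<q\le2$, this implies
\[
\Big(\sum_{\Gamma\sim C_0}\big(e^{-\delta|\Gamma|}|w(\Gamma)|\big)^q\Big)^{1/q}\le n^{-3\beta/8}.
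\]
Lemma \ref{lem:sup} remains valid under $\PP^*$, because we have conditioned on an event determined by $|Z|$. Taking $u=e^{-\delta}$ and $\tau=\delta$ in that lemma, we obtain with high $\PP^*$-probability
\begin{equation}\label{eq:err}
\sup_{|z|\le e^{-2\delta}}|\mathcal E|\le n^{-\beta/4}=n^{-25\alpha}.
\end{equation}

\smallskip\noindent\emph{Step 4: resampling the last $m$ entries.}
Condition on all other entries of $Z$. By (a), a cycle that uses one of the last $m$ edges uses all of them. So $D=D_y$ and $\mathcal E=\mathcal E_y$ are affine functions of $y$, while $D^\circ$ and $w$ are fixed. Call a value $y$ \emph{admissible} if $|\log|y||\le mb_0$, the polynomial $D_y$ has the two properties defining $\mathcal A$, and $\mathcal E_y$ satisfies \eqref{eq:err}.

Suppose that $y_1,y_2,y_3$ are admissible and that the numbers $\log|y_i|$ differ pairwise by more than $1$. The distances $|y_i-y_j|$ are then bounded above and below by positive constants depending only on $m$ and $b_0$. Lemma \ref{lem:three} gives
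\begin{equation}\label{eq:small}
|h_k|\lesssim kR^{-k}=n^{-(1+\varepsilon)\alpha+o(1)}.
\end{equation}

On the disc $|z|\le e^{-2\delta}$ we have $|z^kwy_i|=o(1)$. So \eqref{eq:factor}, \eqref{eq:err} and $|D_{y_1}|\ge1/\ell$ imply $|D^\circ|\ge1/(2\ell)$ there. Consequently $D_{y_i}=(1-z^kwy_i)D^\circ(1+e_i)$, where $e_i$ is analytic on this disc, $e_i(0)=0$ and $|e_i|\lesssim\ell n^{-25\alpha}$. Therefore
\[
h=\log(1-z^kwy_2)-\log(1-z^kwy_1)+\log(1+e_2)-\log(1+e_1),
\]
and Cauchy's estimate yields
\[
|h_k-(y_1-y_2)w|\lesssim\ell n^{-25\alpha}e^{2\delta k}=n^{-23\alpha+o(1)}.
\]
By (b), $|w|\ge n^{-(1+3\varepsilon/4)\alpha}$. This contradicts \eqref{eq:small} once $n$ exceeds a deterministic threshold.

Hence the values of $\log|y|$ for admissible $y$ are covered by two intervals of length $2$. Under our conditioning, $\log|y|$ is a sum of $m$ i.i.d.\ nonconstant variables whose law does not depend on $m$ or $n$. By \eqref{eq:kr}, the probability that $y$ is admissible is at most $c_1m^{-1/2}$, with $c_1$ independent of $m$. With \eqref{eq:plant} and \eqref{eq:err}, this gives $\limsup_n\PP(\mathcal A)\le c_1m^{-1/2}$. Letting $m\to\infty$ completes the proof.
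\end{proof}

\subsection{Completion of the proofs}

Part (1) of Theorem \ref{thm:main} was proved in Section 4.1. Part (3) follows from Proposition \ref{prop:upper}(2) and \eqref{eq:rc}.

For part (2), fix $\varepsilon\in(0,1/3)$ and work on $\{\rc(Z)<1\}$, discarding events of vanishing probability. By Proposition \ref{prop:upper}(1), $|D|\ge1/\ell$ on $|z|\le\lambda$. By Proposition \ref{prop:lower}, $D$ must then have a zero in $|z|<R$. Therefore
\[
e^{-(1+\varepsilon)\delta}<\rho(Z)<e^{-(1-3\varepsilon)\delta}.
\]
Since $\theta_d>0$ and $\varepsilon$ is arbitrary, this proves part (2).

Under the assumption of Corollary \ref{cor}, $F_d(x')\to F_d(1)=\theta_d$ as $x'\downarrow1$. Let $x<1<x'$, where $x'$ is a continuity point of $F_d$. Parts (1) and (2) give $\liminf_n\PP(x<\rho(Z)\le x')\ge\theta_d$, so part (3) gives $\limsup_n\PP(\rho(Z)\le x)\le F_d(x')-\theta_d$. Letting $x'\downarrow1$ shows that $\PP(\rho(Z)\le x)\to0$. Together with part (3), this proves the corollary. \qed

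\end{document}
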